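\documentclass[10pt,twoside]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\Z{{\mathbb Z}}
\def\S{{\bf S}}
\def\B{{\cal B}}
\def\D{{\cal D}}
\def\e{{\sf e}}

\begin{document}

\title{The heaviest tails that allow uniform bounds for exponential moments of the maximum of an excursion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $M_n$ be the maximum of an $n$-step excursion of a centred integer-valued random walk with finite variance. Khorunzhiy and Marckert proved for Dyck paths that $\sup_n\E\exp(\lambda M_n/\sqrt n)<\infty$ for every $\lambda$. We characterize the step distributions with this property and find how heavy their tails can be. The property can hold when both tails eventually exceed $x^{-18}(\log x)^{16}/(\log\log x)^{1+\varepsilon}$, for any given $\varepsilon>0$. It fails for every $\lambda>0$ when both tails eventually exceed $x^{-18}(\log x)^{16}/\log\log x$. We obtain the corresponding integral test for $\exp(\lambda(M_n/\sqrt n)^\theta)$, $1\le\theta<2$, and an explicit necessary and sufficient condition for $M_n/\sqrt n$ to be uniformly sub-Gaussian.
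\end{abstract}

\section{Introduction}

By a {\it step law} we mean a probability measure $\mu$ on $\Z$ with mean zero and variance $\sigma^2\in(0,\infty)$. Its {\it atoms} are the integers $x$ with $\mu(x)>0$. Under $\P$, the variables $X,X_1,X_2,\dots$ are independent with law $\mu$, and $S_k=X_1+\dots+X_k$. The sets of bridges and of excursions with $n$ steps are
\begin{align*}
\B_n&=\{\S=(S_i)_{0\le i\le n}:\ S_0=S_n=0,\ \mu(S_i-S_{i-1})>0\text{ for }1\le i\le n\},\\
\D_n&=\{\S\in\B_n:\ S_i\ge0\text{ for }0\le i\le n\}.
\end{align*}
We only consider the $n\ge1$ for which these sets are not empty. Let $\P^{(d)}_n$ be the law of the walk conditioned to lie in $\D_n$, with expectation $\E^{(d)}_n$. For $\mu(1)=\mu(-1)=1/2$ this is the uniform distribution on Dyck paths. For $1\le\theta\le2$, set
\[
Q_n(\theta,\lambda)=\E^{(d)}_n\exp\left(\lambda\Big(\frac{\max\S}{\sqrt n}\Big)^{\theta}\right),
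\qquad
\lambda_\theta=\sup\Big\{\lambda\ge0:\ \sup_nQ_n(\theta,\lambda)<\infty\Big\}.
\]

The uniform bound of Khorunzhiy and Marckert \cite{KM} says that $\lambda_1=\infty$ for Dyck paths. We ask how far it extends. For a symmetric law, the two-step excursions show that $\lambda_1>0$ requires an exponential moment of $X$. One could therefore expect that in general at least one tail has to be exponentially small. This is false, and the true frontier is polynomial.

\vskip 0.4cm
\noindent{\bf Theorem 1.}
{\it Let $1\le\theta<2$, and put
\[
\kappa=2\Big(\frac{2+\theta}{2-\theta}\Big)^2,\qquad \beta=\frac{16}{(2-\theta)^2}.
\]
Let $g$ be positive and non-increasing on $[3,\infty)$, and consider the condition
\begin{equation}\label{tail}
\min\big(\P(X>x),\,\P(X<-x)\big)\ge x^{-\kappa}(\log x)^{\beta}g(x)\quad\text{for all large }x.
\end{equation}

\noindent{\rm(i)} If $\displaystyle\int_3^\infty\frac{g(x)}{x\log x}\,dx<\infty$, some aperiodic step law satisfies \eqref{tail} and has $\lambda_\theta=\infty$.

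\noindent{\rm(ii)} If the integral diverges, every step law satisfying \eqref{tail} has $\lambda_\theta=0$, and even $\limsup_nQ_n(\theta,\lambda)=\infty$ for every $\lambda>0$.}
\vskip 0.4cm

For $\theta=1$ we have $\kappa=18$ and $\beta=16$. Taking $g(x)=(\log\log x)^{-2}$, we get a walk with two polynomially heavy tails for which the bound of \cite{KM} holds. By (ii), the same walk has $\lambda_\theta=0$ for all $\theta>1$, so the exponential function in that bound cannot be replaced by the exponential of a higher power.

Convergence of the moments follows from their boundedness. If $\mu$ is aperiodic, the excursion divided by $\sigma\sqrt n$ converges in law in $C[0,1]$ to the normalized Brownian excursion $\e$ (Caravenna and Chaumont \cite[Corollary 2.5]{CC}). Uniform integrability then gives
\[
Q_n(\theta,\lambda)\xrightarrow[n]{}\E\exp\big(\lambda(\sigma\max\e)^\theta\big)\qquad\text{for }0<\lambda<\lambda_\theta .
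\]

Theorem 1 rests on a criterion valid for all step laws. Call $w(x)=-\log\mu(x)$ the {\it cost} of the atom $x$. For a bridge with steps $x_1,\dots,x_m$, let
\[
W=\sum_{i=1}^m w(x_i),\qquad H=\sum_{i=1}^m x_i^+=\sum_{i=1}^m x_i^-,\qquad Y=\frac H{\sqrt m}.
\]
Sorting the steps in decreasing order produces an excursion with maximum $H$ and $\P$-probability $e^{-W}$. With the infimum running over bridges of all lengths, define
\[
\gamma_\theta=\lim_{y\to\infty}\ \inf\big\{W/Y^\theta:\ Y\ge y\big\}\in[0,\infty].
\]

\vskip 0.2cm
\noindent{\bf Theorem 2.}
{\it For each step law there is $c>0$ such that, for $1\le\theta\le2$,
\[
c\,\gamma_\theta\le\lambda_\theta\le\gamma_\theta .
\]
In particular, $\sup_nQ_n(1,\lambda)<\infty$ for every $\lambda$ if and only if $W/Y\to\infty$ as $Y\to\infty$.}
\vskip 0.4cm

Thus it is enough to test the contribution of one path at a time. For $\theta=1$ the criterion depends on arithmetic relations between the atoms (see the Remark in Section 3.1). For $\theta=2$ it has a closed form.

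\vskip 0.4cm
\noindent{\bf Theorem 3.}
{\it For a step law, the following assertions are equivalent.

\noindent{\rm(i)} $\lambda_2>0$, that is, $\P^{(d)}_n(\max\S\ge h)\le Ce^{-ch^2/n}$ for some $c,C>0$, all $n$ and all $h\ge0$.

\noindent{\rm(ii)} For some $c>0$, $\mu(a)^{1/a}\mu(-b)^{1/b}\le e^{-c\min(a,b)}$ for all integers $a,b\ge1$.

\noindent{\rm(iii)} For some $C>0$, $\min\big(\E e^{tX},\E e^{-tX}\big)\le e^{Ct^2}$ for all $t>0$.

\noindent There are step laws satisfying them with $\E e^{(X^+)^p}=\E e^{(X^-)^p}=\infty$ for every $p>1$.}

\subsection{Relations with earlier bounds on the maximum}

For Dyck paths, Kousha \cite{KOU} complemented \cite{KM} with moderate and large deviation estimates. The closest result to ours is due to Addario-Berry, Devroye and Janson \cite[Section 4]{ADJ}. In their study of the width of conditioned Galton--Watson trees, they prove the sub-Gaussian bound for excursions with finite variance and steps at least $-1$. The idea that only one of the two directions needs to be expensive comes from their work. Theorem 3 gives its exact scope: the expensive direction may change with the scale.

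For general steps with finite variance, Caravenna \cite{CAR} proved that $(\max\S)^2/n$ is uniformly integrable for bridges and strictly positive excursions. Finer estimates for bridges and positive walks have been obtained by exponential tilting, which requires an exponential moment; see Dimitrov and Wu \cite{DW} and Xu \cite{XU}. A step law with sparse spikes appears in \cite{DW}, where it serves to produce badly behaved bridges. Here sparseness has the opposite effect. We know of no earlier example with $\lambda_1>0$ and no exponential moment on either side, and of no earlier necessary and sufficient condition for these bounds.

\section{Proof of Theorem 2}

From now on, $c$ and $C$ are positive constants that may change from line to line. In this section they depend only on $\mu$.

The inequality $\lambda_\theta\le\gamma_\theta$ is immediate. Indeed, sorting the steps of a bridge of length $m$ gives
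\begin{equation}\label{one}
Q_m(\theta,\lambda)\ge\exp(\lambda Y^\theta-W).
\end{equation}

\vskip 0.2cm
\noindent{\bf Remark.}
{\it Repeating a bridge $k$ times multiplies $m$, $H$ and $W$ by $k$, and $Y$ by $\sqrt k$. This has two consequences. First, $\gamma_2$ is the infimum of $W/Y^2$ over all bridges with $H>0$, so it is finite. Second, suppose that $\lambda>0$ and $Q_n(\theta,\lambda)\le D<\infty$ for all $n\ge k$. Applied to repeated bridges, \eqref{one} gives $kW\ge\lambda Y^\theta-\log D$ for every bridge. Hence}
\begin{equation}\label{limsup}
\limsup_nQ_n(\theta,\lambda)<\infty\ \text{ for some }\lambda>0\quad\Longrightarrow\quad\gamma_\theta>0 .
\end{equation}

For the lower bound on $\lambda_\theta$, we first compare the excursion with a free walk, keeping track of only one direction. This suffices unless there are cheap large atoms of both signs. In that case Dirichlet's approximation theorem assembles them into a single bridge that is cheap, short and high.

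\subsection{From excursions to free walks}

We use the local limit theorem \cite[\S49]{GK} in the form
\begin{equation}\label{llt}
\sup_x\P(S_n=x)\le Cn^{-1/2},\qquad \P(S_n=0)\ge cn^{-1/2}\ \text{ if }\B_n\ne\emptyset .
\end{equation}
Every bridge is obtained from an excursion by a cyclic rotation of the steps, and rotations preserve probability. Therefore
\begin{equation}\label{low}
\P(\D_n)\ge n^{-1}\P(S_n=0)\ge cn^{-3/2}.
\end{equation}
The next proof follows the scheme of \cite{KM}: rotate the path, then look at one half of it.

\vskip 0.3cm
\noindent{\bf Lemma 4.}
{\it There is $C_0\ge1$ such that for all $n$, all $h\ge C_0$, all $s>0$ and either choice of sign,
\[
\P^{(d)}_n(h\le\max\S<2h)\le C_0\exp\Big(-\frac{sh}3+C_0n\big(s^2+\Sigma^\pm\big)\Big),
\]
where $\Sigma^\pm=\sum_{1/s<x\le2h}\mu(\pm x)e^{sx}$.}

\vskip 0.3cm
\noindent{\bf Proof.}
Fix atoms $u>0$ and $-v<0$. Let $N=n+u+v$ and $h\ge u+v$. To an excursion of $\D_n$ with maximum in $[h,2h)$, add $v$ steps $u$ at the beginning and $u$ steps $-v$ at the end. This multiplies its probability by a constant. The new path is strictly positive at times $1,\dots,N-1$, so each of its $N$ rotations attains its minimum at a unique time modulo $N$. The rotated path thus determines both the rotation and the original excursion.

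All steps of a rotated path have absolute value at most $2h$. Moreover, the steps in some cyclic interval have sum at least $h$, and the others have sum at most $-h$. We use the first interval to prove the bound with $\Sigma^+$. The second gives the bound with $\Sigma^-$ in the same way.

Split $\{1,\dots,N\}$ into two halves after $\lfloor N/2\rfloor$. The cyclic interval is a disjoint union of at most three ordinary intervals, each lying in one half, and one of these has sum at least $h/3$. Put $\xi_i=X_i{\bf 1}_{\{X_i\le2h\}}$, and let $p$ be the probability that the sum of the $\xi_i$ over some interval of $\{1,\dots,N\}$ is at least $h/3$. Given the steps of one half, the event $S_N=0$ has probability at most $CN^{-1/2}$ by \eqref{llt}. Hence
\[
N\,\P(\D_n,\ h\le\max\S<2h)\le CN^{-1/2}p ,
\]
and \eqref{low} gives $\P^{(d)}_n(h\le\max\S<2h)\le Cp$.

It remains to bound $p$. Let $\varepsilon=-\E\xi_1\ge0$, and consider the centred walk $T_k=\sum_{i\le k}(\xi_i+\varepsilon)$ and its reflection $R_k=T_k-\min_{0\le j\le k}T_j$. Since $R_k=(R_{k-1}+\xi_k+\varepsilon)^+$, the process $R$ is a submartingale. By time reversal, $R_N$ has the law of $\max_{0\le k\le N}T_k$. Doob's maximal inequality for $e^{sR_k}$, followed by his $L^2$ inequality for $e^{sT_k/2}$, yields
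\[
p\le\P\Big(\max_{k\le N}R_k\ge h/3\Big)\le e^{-sh/3}\,\E\max_{k\le N}e^{sT_k}\le4e^{-sh/3}\big(\E e^{s(\xi_1+\varepsilon)}\big)^N .
\]
The quantity $e^z-1-z$ is at most $z^2$ for $z\le1$, and at most $e^z$ for $z>1$. Thus
\[
\E e^{s(\xi_1+\varepsilon)}\le e^{s\varepsilon}\big(1-s\varepsilon+\sigma^2s^2+\Sigma^+\big)\le\exp\big(\sigma^2s^2+\Sigma^+\big).
\]
As $N\le Cn$, the Lemma follows. $\Box$

\subsection{From two atoms to a short bridge}

\noindent{\bf Lemma 5.}
{\it Take two atoms of opposite signs, with absolute values $a\le b$, and an integer $J\ge1$. There is a bridge made of $i$ copies of the first atom, $j$ copies of the second, and some correcting steps, where
\[
1\le j\le J,\qquad 1\le i\le 2jb/a .
\]
The number of correcting steps and their total cost are both at most $Ca/J$.}

\vskip 0.3cm
\noindent{\bf Proof.}
The finite sums of atoms form an additive semigroup of integers with elements of both signs, hence a group $d\Z$. By fixing representations of $d$ and $-d$, we can write any $r\in d\Z$ as a sum of at most $C|r|$ atoms with total cost at most $C|r|$.

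Dirichlet's theorem provides integers $i$ and $1\le j\le J$ with $|jb/a-i|<1/J$. Since $jb/a\ge1$, we have $1\le i\le2jb/a$. The $i+j$ steps have a sum $r\in d\Z$ with $|r|<a/J$, and we complete them by a representation of $-r$. $\Box$

\subsection{From single paths to tail bounds}

\noindent{\bf Lemma 6.}
{\it There is $K\ge1$ with the following property. For all $n$, all $y\ge K$ and all $A$ with $y^{2/3}\le A\le y^2/K$, at least one of these assertions holds:

\noindent{\rm(a)} $\P^{(d)}_n\big(y\le\max\S/\sqrt n<2y\big)\le Ke^{-A}$;

\noindent{\rm(b)} some bridge satisfies $Y\ge y/K$ and $W/Y\le KA/y$.}

\vskip 0.3cm
\noindent{\bf Proof.}
None of the constants below depends on $K$, which is chosen large at the end. Put $h=y\sqrt n$ and $Z=\sum_x\mu(x)^{1/2}$. The Cauchy--Schwarz inequality gives $Z^2\le(1+\sigma^2)\sum_x(1+x^2)^{-1}<\infty$.

\vskip 0.2cm
\noindent{\it The case $A\ge n$.}
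Let $W_0$ be the infimum of the costs of the paths of $\D_n$ with maximum at least $h$. The sum of $e^{-W/2}$ over all sequences of $n$ atoms is $Z^n$. By \eqref{low},
\[
\P^{(d)}_n(\max\S\ge h)\le Cn^{3/2}Z^ne^{-W_0/2}\le C\exp\big((2+\log Z)A-W_0/2\big).
\]
If $W_0\ge2(3+\log Z)A$, we get (a). Otherwise one of these paths has $Y\ge y$ and $W\le CA$, and we get (b).

\vskip 0.2cm
\noindent{\it The case $A<n$.}
Set
\[
\delta=A/n<1,\qquad L=3(2+C_0Z),\qquad s=LA/h .
\]
Say that an atom $x$ is {\it cheap} if $1/s<|x|\le2h$ and $\mu(x)^{1/2}e^{s|x|}>\delta$.

Suppose that one sign has no cheap atom. For that sign $\Sigma^\pm\le Z\delta$, and the exponent in Lemma 4 is at most
\[
-LA/3+C_0L^2A^2/y^2+C_0ZA\le-A,
\]
provided $K\ge C_0L^2$. This gives (a).

Suppose now that there are cheap atoms of opposite signs, with absolute values $a\le b$. With $\ell=1+\log(1/\delta)$, each of them satisfies
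\begin{equation}\label{cheap}
w(x)\le2s|x|+2\log(1/\delta)\le2s\ell|x| .
\end{equation}
Apply Lemma 5 with $J=\lceil a/(sb)\rceil$, so that $a/J\le sb$ and $jb\le b+a/s$. Repeat the resulting bridge $k=\lceil h/(jb)\rceil$ times, and let $m,H,W,Y$ refer to the repeated bridge. With $G=kjb$, we have
\[
h\le G\le H,\qquad G\le h+jb\le3h+a/s,\qquad kb\le\min(G,3h).
\]
The correcting steps have number and total cost at most $Cksb$. The other steps have absolute values at least $a$, and these add up to at most $3G$. Using \eqref{cheap} and $a>1/s$, we obtain
\begin{align*}
W&\le6s\ell G+CsG\le Cs\ell H,\\
m&\le3G/a+Csh\le C(sh+1/s)\le C(A+h/A).
\end{align*}
Now $A=n\delta\le n\sqrt\delta$. Also $h/A=n\sqrt\delta\,yA^{-3/2}\le n\sqrt\delta$, because $A\ge y^{2/3}$. Hence $m\le Cn\sqrt\delta$. It follows that $Y\ge h/\sqrt m\ge cy$, and that
\[
\frac WY=\frac{W\sqrt m}H\le Cs\sqrt n\;\ell\,\delta^{1/4}\le C\frac Ay ,
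\]
since $\ell\,\delta^{1/4}$ is bounded for $0<\delta<1$. This gives (b). $\Box$
\vskip 0.3cm

We can now finish the proof of Theorem 2. Let $0<\lambda<\gamma_\theta/K^2$, and if $\theta=2$ assume also $\lambda\le1/K$. For large $y$, Lemma 6 applies with $A=\lambda y^\theta$. A bridge as in (b) would have $Y\ge y/K$ and
\[
W/Y^\theta\le K\lambda\,(y/Y)^{\theta-1}\le K^2\lambda<\gamma_\theta ,
\]
which is impossible for large $y$. So (a) holds for all $n$ and all $y\ge2^{j_0}$, where $j_0$ does not depend on $n$. For $0<\lambda'<\lambda/4$ we deduce
\[
\sup_nQ_n(\theta,\lambda')\le e^{\lambda'2^{j_0\theta}}+K\sum_{j\ge j_0}e^{(4\lambda'-\lambda)2^{j\theta}}<\infty .
\]
Therefore $\lambda_\theta\ge\gamma_\theta/(4K^2)$ for $\theta<2$, and $\lambda_2\ge\min(\gamma_2,1)/(4K^2)$. As $\gamma_2$ is finite, this proves the Theorem. $\Box$

\section{Proof of Theorem 1}

In this section the constants may also depend on $\theta$. Put
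\[
\rho=\frac{2+\theta}{2-\theta}\ge3,\qquad\eta=\frac2{2-\theta},\qquad f(x)=\frac{x^\rho}{(\log x)^\eta},
\]
and let $F(x)$ be the right hand side of \eqref{tail}. Since $\kappa=2\rho^2$ and $\beta=2\eta(\rho+1)$, we have for large $x$
\begin{equation}\label{ff}
c\,g(x)\le f(f(x))^2F(x)\le C\,g(x).
\end{equation}

We shall see that if two atoms of opposite signs have polynomially small masses and absolute values $a\le b$, then $b$ must be at least of order $f(a)$. Each tail then has to cross gaps from $a$ to $f(f(a))$, and finite variance limits the mass beyond a gap. For $\theta=1$, this is the origin of $18=2\cdot3\cdot3$.

\subsection{From a convergent integral to a step law}

Assume that the integral converges. Then the numbers $g_k=g(\exp(2^k))$, $k\ge1$, are summable. Choose a non-decreasing sequence $1\le\omega_k\to\infty$ with $\sum_k\omega_{k+1}^{2+2\rho}g_k<\infty$. Take an integer $a_1\ge e^2$ so large that on $[a_1,\infty)$ the function $f$ increases, $f(x)\ge x^2$, and $F$ is non-increasing. Define
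\[
a_{k+1}=\lceil\omega_kf(a_k)\rceil .
\]
Then $a_k\ge\exp(2^k)$. Since $f(tx)\le t^\rho f(x)$ for $t\ge1$, we also have
\[
a_{k+2}\le(2\omega_{k+1})^{1+\rho}f(f(a_k)).
\]
By \eqref{ff}, it follows that $\sum_ka_{k+2}^2F(a_k)<\infty$.

Choose $k_0$ with $\sum_{k\ge k_0}a_{k+2}F(a_k)\le1/8$, and set
\[
\mu\big((-1)^ka_{k+2}\big)=F(a_k),\qquad k\ge k_0 .
\]
These atoms have total mass at most $1/8$ and a signed first moment $M$ with $|M|\le1/8$. Set $\mu(\pm1)=1/4\mp M/2$ and put the remaining mass at $0$. This defines an aperiodic step law. For large $x$, there is a $k\ge k_0$ of each parity with $a_k\le x<a_{k+2}$. For such $k$,
\[
\P\big((-1)^kX>x\big)\ge F(a_k)\ge F(x),
\]
so \eqref{tail} holds.

By Theorem 2, it remains to show that $\gamma_\theta=\infty$. We have $w(x)\ge c\log(1+|x|)$ for all atoms, because $x^2\mu(x)\le\sigma^2$ and $\max\mu<1$. Consider a bridge in which all the steps of one sign have absolute value at most $a$, where $a\ge1$. These absolute values add up to $H$, so $m\ge H/a$. Since $\log(1+x)/x$ decreases,
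\begin{equation}\label{side}
Y\le\sqrt{Ha},\qquad W\ge c\,H\,\frac{\log(1+a)}a .
\end{equation}

If the largest absolute value of a step is $a_{k+1}$, then $H\ge a_{k+1}$, and the steps of the opposite sign have absolute value at most $a_k$. Thus \eqref{side} gives
\[
\frac W{Y^\theta}\ge c\,\frac{H^{1-\theta/2}\log a_k}{a_k^{1+\theta/2}}
=c\Big(\frac H{f(a_k)}\Big)^{1/\eta}\ge c\,\omega_k^{1/\eta}.
\]
On the other hand, for bridges whose steps are all bounded by a fixed $a$, \eqref{side} gives $W\ge cY^2/a^2$. Along these bridges $W/Y^\theta\to\infty$ as $Y\to\infty$. Hence $\gamma_\theta\ge c\,\omega_k^{1/\eta}$ for every $k$, and (i) is proved. $\Box$

\vskip 0.3cm
\noindent{\bf Remark.}
{\it Arithmetic can take the place of separation. Let $N_k=2^{N_{k-1}}$, with $N_0$ a large integer. Give mass $\exp(-N_k^{8/5})$ to each of $N_k^2$ and $-(N_k^2+N_k)$, for $k\ge1$, and complete the law on $\{-1,0,1\}$ as above. Let $k$ be the highest level used by a bridge, and write $N=N_k$. The steps of this level have a sum of the form $N(iN-j(N+1))$. If it vanishes, then $j\ge N$. If not, it must be cancelled by steps of size $O(\log^2N)$. In both cases $m\ge cN/\log^2N$. As $W\ge cHN^{-2/5}$, we get $W/Y\ge cN^{1/10}/\log N$. Bridges with bounded steps are treated as before, so $\lambda_1=\infty$. If the negative atoms are moved to $-N_k^2$ and the law is centred again, two-step bridges give $\lambda_1=0$.}

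\subsection{From a step law to a convergent integral}

Assume that $\mu$ satisfies \eqref{tail} and that $\gamma_\theta>0$. By \eqref{limsup}, assertion (ii) will follow if we show that the integral converges. Since $W$ is bounded away from zero, our assumption gives
\begin{equation}\label{all}
W\ge cY^\theta\quad\text{for every bridge.}
\end{equation}
Say that an atom $x\ne0$ is {\it heavy} if $\mu(x)\ge|x|^{-\kappa-3}$.

\vskip 0.3cm
\noindent{\bf Lemma 7.}
{\it Under \eqref{all}, if two heavy atoms of opposite signs have absolute values $a\le b$ and $a$ is large enough, then $b\ge cf(a)$.}

\vskip 0.3cm
\noindent{\bf Proof.}
We may assume $b\le a^\rho$. Lemma 5 with $J=\lceil a/\sqrt b\,\rceil$ gives a bridge with
\[
m\le C(b/a+\sqrt b),\qquad H\ge b,\qquad W\le Cm\log b .
\]
By \eqref{all},
\[
(b/a+\sqrt b)^{1+\theta/2}\ge c\,b^\theta/\log b .
\]
Since $\theta\ge1$, we have $(1+\theta/2)/2<\theta$. For large $b$ the term $\sqrt b$ can therefore be dropped, and $b^{1-\theta/2}\log b\ge c\,a^{1+\theta/2}$. We conclude by raising this to the power $\eta$ and using $\log b\le\rho\log a$. $\Box$
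\vskip 0.3cm

Write $x^*=x^{\kappa^3}$. We claim that for large $x$,
\begin{equation}\label{window}
g(x^*)\le\frac1x+C\int_x^{x^*}t\,\P(X>t)\,dt .
\end{equation}
To prove this, we may suppose $g(x^*)\ge1/x$. Then $F(z)\ge z^{-\kappa-1}$ for $z\in[x,x^*]$. The atoms of absolute value above $z$ that are not heavy have total mass $O(z^{-\kappa-2})$. By Chebyshev's inequality, so do the atoms of absolute value above $z^\kappa$. Hence \eqref{tail} has the following consequence.
\begin{quote}
$(*)$ For $z\in[x,x^*]$ and for each sign, the heavy atoms of that sign with absolute value in $(z,z^\kappa]$ have total mass at least $F(z)/2$.
\end{quote}

By $(*)$ there is a heavy atom $-b$ with $x^\kappa<b\le x^{\kappa^2}$. Let $a$ be the largest positive heavy atom not exceeding $b$, and let $a'$ be the smallest one exceeding $b$. Using $(*)$ with $z=x$ and $z=b$, we see that they exist and that $x<a<a'\le x^*$. Two applications of Lemma 7 give $a'\ge cf(f(a))$. There is no heavy atom in $(a,a')$, so $(*)$ with $z=a$ gives $\P(X\ge a')\ge F(a)/2$. Since $a'\ge2x$, we obtain from \eqref{ff}
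\[
\int_x^{x^*}t\,\P(X>t)\,dt\ge\frac38\,(a')^2\,\P(X\ge a')\ge c\,f(f(a))^2F(a)\ge c\,g(x^*),
\]
which proves \eqref{window}.

Finally let $x_k=\exp(\kappa^{3k})$, so that $x_k^*=x_{k+1}$. Summing \eqref{window} and using $\E X^2<\infty$, we find $\sum_kg(x_k)<\infty$. The integral of $g(x)/(x\log x)$ over $[x_k,x_{k+1}]$ is at most $3g(x_k)\log\kappa$. The integral in Theorem 1 therefore converges. $\Box$

\section{Proof of Theorem 3}

Assume (i). Then $\gamma_2>0$, and $W\ge\gamma_2Y^2$ for every bridge by the Remark in Section 2. In (ii) we may suppose that $a$ and $-b$ are atoms. The bridge with $b$ steps $a$ and $a$ steps $-b$ has $H=ab$ and $m=a+b$. Therefore
\[
\frac{w(a)}a+\frac{w(-b)}b=\frac W{ab}\ge\gamma_2\frac{ab}{a+b}\ge\frac{\gamma_2}2\min(a,b),
\]
which is (ii).

Assume (ii), with constant $c$, and let $t\ge1$. There cannot be two integers $a,b>4t/c$ with $\mu(a)>e^{-2ta}$ and $\mu(-b)>e^{-2tb}$. So for one of the signs, $\mu(\pm x)\le e^{-2tx}$ for all $x>4t/c$. For that sign,
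\[
\E e^{\pm tX}\le e^{4t^2/c}+\sum_{x\ge1}e^{-tx}\le e^{Ct^2}.
\]
For $0<t<1$, keep the sign obtained for $t=1$. The inequality $e^{tx}\le1+tx+t^2(x^2+e^x)$ then gives $\E e^{\pm tX}\le1+Ct^2$. This proves (iii).

Assume (iii), with constant $C$. Given a bridge with $H>0$, let $t=H/(2Cm)$ and choose a sign with $\E e^{\pm tX}\le e^{Ct^2}$. Every atom of that sign has $w(x)\ge t|x|-Ct^2$. Summing over the steps of that sign gives
\[
W\ge tH-Cmt^2=Y^2/(4C).
\]
Thus $\gamma_2>0$, and (i) follows from Theorem 2.

For the last assertion, let $b_k=2^{b_{k-1}}$, with $b_0$ a large integer. Set
\[
\mu\big((-1)^kb_k\big)=\exp(-b_kb_{k-1}),\qquad k\ge1,
\]
and complete the law on $\{-1,0,1\}$ as in Section 3.1. Take two atoms of opposite signs, other than the pair $\pm1$. The one of larger absolute value is some $x=(-1)^kb_k$, and the absolute value of the other is at most $b_{k-1}=w(x)/|x|$. Hence (ii) holds. On the other hand, $w(x)=|x|\log_2|x|$ for infinitely many atoms of each sign, so $\E e^{(X^\pm)^p}=\infty$ for every $p>1$. $\Box$

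\end{document}
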